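\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Existence Theorem for Deterministic Supervisory Control under Cyber Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin, Wang, Chen, and Yin showed that, under sensor and actuator attacks, a nonempty closed specification is both the large and the small language of some supervisor if and only if it is CA-D-controllable and CA-D-observable. We prove this theorem by one chain of equivalences, starting from the definitions. Like the original proof, ours assumes that the attack languages are nonempty. The chain gives necessity, sufficiency, and the set of all solutions together, and the existence theorem for nonblocking supervisors follows in a few lines. The two state-estimate-based supervisors named in the original theorem are the greatest and the least solution, provided that the estimate is taken over legal strings or that no transition leads from an illegal state to a legal one. A three-state example shows that both can fail without this proviso.
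\end{abstract}

\section{Introduction}

In a cyber-physical system, measurements and commands travel over a network. An attacker on that network can falsify what the controller sees and override what it orders. A designer then needs to know whether a single controller can enforce the intended behavior exactly, whatever the attacker does.

When the plant is a discrete event system (DES), this is a question about languages. We recall the results that are closest to this paper.

In \cite{LW}, controllability and observability are shown to characterize the closed languages achievable under partial observation without attacks. Nondeterministic observations are treated in \cite{UT} by means of Mealy automata, and deterministic control under communication delays is studied in \cite{SL}.

In \cite{WTH}, several adversaries may corrupt the observations, and the maximal and minimal closed-loop languages are both required to equal the specification. Theorem~1 there is the closest predecessor of the theorem considered here, but it does not cover actuator attacks. Its proof treats necessity and sufficiency separately. Sufficiency uses an auxiliary proposition and an induction with two inclusions, each split by event type. A permissive supervisor is verified, and an anti-permissive one is stated in a remark.

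In \cite{ZSL} and \cite{WSL}, actuator attacks are combined with sensor attacks in the ALTER model, in which the output of a transition may be replaced by any string of an attack language. These papers characterize the achievable upper bounds (large languages) and lower bounds (small languages), respectively, on the closed-loop behavior.

In \cite{LWCY}, Lin, Wang, Chen, and Yin ask for one supervisor that attains both bounds. Their main theorem says that it exists exactly when the specification is CA-D-controllable and CA-D-observable. The proof relates these conditions to those of \cite{ZSL,WSL}, runs two inductions for sufficiency, and invokes the existence theorems of both papers, followed by a case analysis, for necessity.

This paper gives a shorter proof. Each observation determines a set of events that must be enabled and a set that must be disabled. A supervisor is a solution exactly when every control reaching the plant contains the first set and avoids the second. This can be arranged exactly when the two sets and the set of attackable controllable events are pairwise disjoint, and that is what the two CA-D conditions say.

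The two sets are not new. Similar sets define control consistency in supervisor reduction \cite{SW}, and they underlie the supervisors of \cite{WTH,ZSL,WSL}. The view of control as an event-by-event separation problem appears in \cite{RR}. The saving here comes from solving for all supervisors by reversible steps, so that no candidate has to be verified and no converse has to be proved.

The contributions are threefold. First, we prove the existence theorem of \cite{LWCY}, for nonempty attack languages, without using any earlier result, and we describe all solutions. Second, we deduce the nonblocking existence theorem. Third, we correct the clause of these theorems that names explicit supervisors. It is false as printed. We prove it when the state estimate is taken over legal strings or the legal states cannot be re-entered, and the latter can always be arranged without changing the control problem.

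Section~\ref{s2} fixes the model. Sections~\ref{s3} and~\ref{s4} treat deterministic and nonblocking control. Section~\ref{s5} gives an example, which is also the counterexample to the printed clause.

\section{Discrete Event Systems under Cyber-Attacks}\label{s2}

We use the model of \cite{ZSL,LWCY}. The plant is a deterministic automaton
$$
G=(X,\Sigma,\xi,x_0,X_m)
$$
with partial transition function $\xi$, generated language $L(G)$, and marked language $L_m(G)$. The set of prefixes of strings in a language $K$ is $\overline K$, and $K$ is \emph{closed} if $K=\overline K$. The event set $\Sigma$ is partitioned into the controllable events $\Sigma_c$ and the uncontrollable events $\Sigma_{uc}$. The projection $P$ erases all events outside the observable set $\Sigma_o$.

Sensor attacks affect the events in $\Sigma_o^a\subseteq\Sigma_o$. Each transition $tr$ labeled by such an event has an \emph{attack language} $A_{tr}\subseteq\Sigma_o^*$. The possible observations of $w=\sigma_1\cdots\sigma_n\in L(G)$ form the set
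$$
\Phi^\pi(w)=P(L_1\cdots L_n),\qquad \Phi^\pi(\varepsilon)=\{\varepsilon\},
$$
where $L_k$ is the attack language of the $k$th transition of $w$ if $\sigma_k\in\Sigma_o^a$, and $L_k=\{\sigma_k\}$ otherwise. Let $V$ be the union of all the sets $\Phi^\pi(w)$.

Throughout, \emph{all attack languages are nonempty}; deletion of an event is modeled by $\varepsilon\in A_{tr}$. Hence $\Phi^\pi(w)\neq\emptyset$ for every $w\in L(G)$. No other property of $\Phi^\pi$ is used in the proofs.

A \emph{supervisor} is a map $\cS:V\to2^\Sigma$ with $\Sigma_{uc}\subseteq\cS(v)$ for all $v$. Actuator attacks affect the events in $\Sigma_c^a\subseteq\Sigma_c$. They turn a control $\gamma$ into any member of
$$
\Delta(\gamma)=\{(\gamma-\gamma')\cup\gamma'':\gamma',\gamma''\subseteq\Sigma_c^a\}.
$$
The controls that may reach the plant after $w\in L(G)$ thus form the nonempty set
$$
\cC(w)=\bigcup_{v\in\Phi^\pi(w)}\Delta(\cS(v)).
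$$
Every member of $\cC(w)$ contains $\Sigma_{uc}$.

\begin{definition}
The \emph{large language} $L_a=L_a(\cS^a/G)$ and the \emph{small language} $L_r=L_r(\cS^a/G)$ contain $\varepsilon$ and satisfy, for all $w\in\Sigma^*$ and $\sigma\in\Sigma$,
\begin{align}
w\sigma\in L_a\Leftrightarrow{}& w\in L_a\wedge w\sigma\in L(G)\notag\\
&\wedge(\exists\gamma\in\cC(w))\,\sigma\in\gamma,\label{large}\\
w\sigma\in L_r\Leftrightarrow{}& w\in L_r\wedge w\sigma\in L(G)\notag\\
&\wedge(\forall\gamma\in\cC(w))\,\sigma\in\gamma.\label{small}
\end{align}
\end{definition}

Each recursion determines the strings of length $n+1$ from those of length $n$, so it has exactly one solution containing $\varepsilon$.

Note that the last conjunct of each recursion is written in \cite{LWCY} with the alternative ``or $\sigma\in\Sigma_{uc}$''. For a supervisor this is redundant. For a map $\cS$ whose values omit some uncontrollable events, it has the effect of replacing $\cS(v)$ by $\cS(v)\cup\Sigma_{uc}$, and we regard such a map as a supervisor in this way.

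\section{Deterministic Supervisory Control}\label{s3}

Let $J\subseteq L(G)$ be nonempty and closed. We say that $\cS$ \emph{achieves} $J$ if $L_a=L_r=J$. Such a supervisor is called deterministic in \cite{LWCY}, where the next two definitions are introduced.

\begin{definition}
$J$ is \emph{CA-D-controllable} if
$$
J(\Sigma_{uc}\cup\Sigma_c^a)\cap L(G)\subseteq J
\quad\text{and}\quad J\subseteq(\Sigma-\Sigma_c^a)^*.
$$
\end{definition}

\begin{definition}
$J$ is \emph{CA-D-observable} if, for all $w,w'\in J$ and $\sigma\in\Sigma$,
$$
w\sigma\in J\wedge w'\sigma\in L(G)-J
\Rightarrow\Phi^\pi(w)\cap\Phi^\pi(w')=\emptyset.
$$
\end{definition}

For $v\in V$, define the needed and the disallowed events by
\begin{align*}
N(v)&=\{\sigma:(\exists w\in J)\,v\in\Phi^\pi(w)\wedge w\sigma\in J\},\\
D(v)&=\{\sigma:(\exists w\in J)\,v\in\Phi^\pi(w)\wedge w\sigma\in L(G)-J\}.
\end{align*}

To obtain explicit supervisors, suppose that $J=L(H)$ for the sub-automaton $H$ of $G$ on a set $X_H\ni x_0$ of legal states. That is, $J$ consists of the strings whose runs stay in $X_H$. The state can be estimated over legal strings or over all strings:
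\begin{align*}
E_H(v)&=\{\xi(x_0,w):w\in J,\ v\in\Phi^\pi(w)\},\\
E_G(v)&=\{\xi(x_0,w):w\in L(G),\ v\in\Phi^\pi(w)\}.
\end{align*}
The supervisors of \cite{ZSL,WSL} use $E_H$, and those of \cite{LWCY} use $E_G$. For either estimate $E$, let
\begin{align*}
\cS_r(v)&=\{\sigma:(\exists x\in E(v)\cap X_H)\,\xi(x,\sigma)\in X_H\},\\
\cS_p(v)&=\Sigma-\{\sigma:(\exists x\in E(v)\cap X_H)\\
&\hspace{8em}\xi(x,\sigma)\in X-X_H\}.
\end{align*}
The following proposition identifies these maps. It is needed only for the last sentence of Theorem~\ref{main}.

\begin{proposition}\label{est}
Let $J=L(H)$. Suppose that (i) $E=E_H$, or (ii) $E=E_G$ and no transition leads from $X-X_H$ to $X_H$. Then $\cS_r(v)=N(v)$ and $\cS_p(v)=\Sigma-D(v)$ for all $v\in V$.
\end{proposition}

\begin{IEEEproof}
In case (ii), a run that ends in $X_H$ has never left it. So in both cases $E(v)\cap X_H$ consists of the states $x=\xi(x_0,w)$ with $w\in J$ and $v\in\Phi^\pi(w)$. For such $w$, we have $w\sigma\in J$ exactly when $\xi(x,\sigma)\in X_H$, and $w\sigma\in L(G)-J$ exactly when $\xi(x,\sigma)\in X-X_H$.
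\end{IEEEproof}

We now come to the main theorem. Its first assertion is the existence statement of \cite[Theorem~1]{LWCY}.

\begin{theorem}\label{main}
Let the attack languages be nonempty, and let $J\subseteq L(G)$ be nonempty and closed. Some supervisor achieves $J$ if and only if $J$ is CA-D-controllable and CA-D-observable. In that case, the supervisors achieving $J$ are exactly the maps with
\begin{equation}\label{interval}
N(v)\cup\Sigma_{uc}\subseteq\cS(v)\subseteq\Sigma-D(v)\quad\text{for all }v\in V.
\end{equation}
If the hypotheses of Proposition~\ref{est} also hold, then $\cS_p$ is the greatest of them and $\cS_r$, with $\Sigma_{uc}$ added, is the least.
\end{theorem}

\begin{IEEEproof}
For every supervisor $\cS$,
\begin{align*}
&L_a=L_r=J\\
\overset{\text{(a)}}{\Leftrightarrow}\ &(\forall w\in J)(\forall\sigma\text{ with }w\sigma\in L(G))(\forall\gamma\in\cC(w))\\
&\qquad(\sigma\in\gamma\Leftrightarrow w\sigma\in J)\\
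\overset{\text{(b)}}{\Leftrightarrow}\ &(\forall v\in V)(\forall\gamma\in\Delta(\cS(v)))\ N(v)\subseteq\gamma\subseteq\Sigma-D(v)\\
\overset{\text{(c)}}{\Leftrightarrow}\ &(\forall v\in V)\ \big(N(v)\subseteq\cS(v)-\Sigma_c^a\\
&\qquad\wedge\ \cS(v)\cup\Sigma_c^a\subseteq\Sigma-D(v)\big).
\end{align*}

(a) Since $\varepsilon\in J$, the first line says that $J$ solves both \eqref{large} and \eqref{small}. If $w\notin J$ or $w\sigma\notin L(G)$, both sides of each recursion are false. Otherwise, the recursions say that ``$\sigma$ is in some $\gamma\in\cC(w)$'' and ``$\sigma$ is in every $\gamma\in\cC(w)$'' both have the truth value of $w\sigma\in J$. As $\cC(w)\ne\emptyset$, this is the second line.

(b) This groups the same requirements by observation, using the definitions of $\cC$, $N$, and $D$.

(c) The least member of $\Delta(\cS(v))$ is $\cS(v)-\Sigma_c^a$, and the greatest is $\cS(v)\cup\Sigma_c^a$.

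Together with $\Sigma_{uc}\subseteq\cS(v)$, the last line of the chain says that \eqref{interval} holds and that $\Sigma_c^a$ meets no $N(v)$ and no $D(v)$. The values $\cS(v)$ can be chosen independently. Hence some supervisor achieves $J$ if and only if, for all $v\in V$,
\begin{align}
D(v)\cap(\Sigma_{uc}\cup\Sigma_c^a)&=\emptyset,\label{d1}\\
N(v)\cap\Sigma_c^a&=\emptyset,\label{d2}\\
N(v)\cap D(v)&=\emptyset,\label{d3}
\end{align}
and then \eqref{interval} describes all such supervisors.

Every $w\in J$ has an observation. So \eqref{d1} says that $J(\Sigma_{uc}\cup\Sigma_c^a)\cap L(G)\subseteq J$, and \eqref{d2} says that no string of $J$ ends with an event of $\Sigma_c^a$. As $J$ is closed, the latter means $J\subseteq(\Sigma-\Sigma_c^a)^*$. These two conditions are CA-D-controllability. Condition \eqref{d3} says that strings $w,w'\in J$ with $w\sigma\in J$ and $w'\sigma\in L(G)-J$ share no observation, which is CA-D-observability. Finally, Proposition~\ref{est} identifies the two ends of \eqref{interval}.
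\end{IEEEproof}

Note that the theorem in \cite{LWCY} also asserts that ``$\cS_p$ $(=\cS_r)$'' is a solution, with $E=E_G$ and no restriction on re-entering $X_H$. This clause needs two corrections.

First, without the restriction in (ii), both maps can fail to achieve $J$; see Section~\ref{s5}. The restriction costs no generality. Add to the state of $G$ one bit that is set permanently when the run first leaves $X_H$, and let states and transitions inherit their markings and attack languages. Keep the reachable part, and call a state legal if its bit is unset. Then the restriction holds, while $L(G)$, $L_m(G)$, $\Phi^\pi$, and $J$ are unchanged.

Second, the equality holds for the closed-loop behavior and need not hold for the sets $\cS_p(v)$ and $\cS_r(v)$. Under Proposition~\ref{est} and \eqref{d3}, these sets agree on $N(v)\cup D(v)$, that is, on every event that is possible after some legal string observed as $v$. Every other event belongs to $\cS_p(v)$ and not to $\cS_r(v)$.

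Note also that nonemptiness of the attack languages is used tacitly in \cite{LWCY}, in the inclusion $L_r\subseteq L_a$, and cannot be dropped. Take $J=L(G)=\{\varepsilon,\alpha,\alpha\beta\}$, $\Sigma_c=\Sigma$, and $\Sigma_c^a=\emptyset$, and give the $\alpha$-transition the empty attack language. Both CA-D conditions hold, but $\alpha\beta\notin L_a$ for every supervisor.

\section{Nonblocking Supervisory Control}\label{s4}

Let $L_{am}=L_a\cap L_m(G)$. Following \cite{LWCY}, a supervisor is \emph{nonblocking} if
\begin{enumerate}
\item $\overline{L_{am}}=L_a$, and
\item whenever $w\sigma\in L_a$ and $\sigma\in\Sigma_c$, every $\gamma\in\cC(w)$ contains $\sigma$.
\end{enumerate}
The next theorem contains the existence statement of \cite[Theorem~3]{LWCY}.

\begin{theorem}\label{nb}
Let the attack languages be nonempty, and let $\emptyset\neq K\subseteq L_m(G)$. A nonblocking supervisor with $L_{am}=K$ exists if and only if $K=\overline K\cap L_m(G)$ and $\overline K$ is CA-D-controllable and CA-D-observable. In that case, these supervisors are exactly the ones given by \eqref{interval} for $J=\overline K$. They include $\cS_p$ and $\cS_r$ if the hypotheses of Proposition~\ref{est} hold.
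\end{theorem}

\begin{IEEEproof}
Substitute $L_a$ for $L_r$ in \eqref{small}. The implication from right to left always holds, by \eqref{large} and $\cC(w)\ne\emptyset$. The implication from left to right is condition 2), because every control in $\cC(w)$ contains $\Sigma_{uc}$. Since \eqref{small} has only one solution containing $\varepsilon$, condition 2) is equivalent to $L_a=L_r$. Therefore $\cS$ is nonblocking with $L_{am}=K$ if and only if
$$
L_a=L_r=\overline K\quad\text{and}\quad\overline K\cap L_m(G)=K.
$$
Now apply Theorem~\ref{main} to $J=\overline K$.
\end{IEEEproof}

\section{An Illustrative Example}\label{s5}

Let $X=\{0,1,2\}$, $x_0=0$, $X_m=\{1\}$, and $\Sigma=\Sigma_c=\Sigma_o=\{\alpha,\mu\}$. The transitions are
$$
0\xrightarrow{\alpha}1,\quad 1\xrightarrow{\mu}1,\quad
0\xrightarrow{\mu}2,\quad 1\xrightarrow{\alpha}2,\quad
2\xrightarrow{\mu}1.
$$
Take $X_H=\{0,1\}$. Both $G$ and $H$ are trim, and $J=\{\varepsilon\}\cup\alpha\mu^*$. The language $K=\alpha\mu^*$ satisfies $\overline K=J$ and $K=J\cap L_m(G)$. So the deterministic problem for $J$ and the nonblocking problem for $K$ have the same solutions.

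\emph{Case 1.} The attacker may delete $\mu$. That is, $\Sigma_o^a=\{\mu\}$, every attack language is $\{\mu,\varepsilon\}$, and $\Sigma_c^a=\emptyset$. For $k\ge0$,
\begin{align*}
N(\varepsilon)&=\{\alpha\}, & D(\varepsilon)&=\{\mu\},\\
N(\alpha\mu^k)&=\{\mu\}, & D(\alpha\mu^k)&=\{\alpha\},
\end{align*}
and both sets are empty at all other observations. Conditions \eqref{d1}--\eqref{d3} hold. The solutions are the supervisors that enable exactly $\alpha$ at $\varepsilon$ and exactly $\mu$ at each $\alpha\mu^k$.

Now take $E=E_G$. Each of $\varepsilon$, $\mu$, and $\mu\mu$ can be observed as $\varepsilon$, so $E_G(\varepsilon)=\{0,1,2\}$. The legal state $1$ enters this estimate only through illegal strings. We get
$$
\cS_p(\varepsilon)=\emptyset,\qquad\cS_r(\varepsilon)=\{\alpha,\mu\}.
$$
Thus $\cS_p$ prevents $\alpha\in J$, and $\cS_r$ allows $\mu\notin J$. Neither achieves $J$, although a solution exists.

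\emph{Case 2.} The attacker may delete $\alpha$ instead. The legal strings $\varepsilon$ and $\alpha$ then share the observation $\varepsilon$, and $N(\varepsilon)=D(\varepsilon)=\Sigma$. Condition \eqref{d3} fails, so there is no solution.

\emph{Case 3.} Some actuator is attackable, that is, $\Sigma_c^a\ne\emptyset$. Since $\alpha\in N(\varepsilon)$ and $\mu\in D(\varepsilon)$, condition \eqref{d1} or \eqref{d2} fails, and again there is no solution.

\section{Conclusions}

We have reproved the existence theorems of \cite{LWCY}, for nonempty attack languages, directly from the definitions. (1) One chain of equivalences yields the existence condition for deterministic control and the interval \eqref{interval} of all solutions. (2) Uniqueness of the solution of a recursion reduces nonblocking control to deterministic control. (3) The two state-estimate-based supervisors are the ends of the interval when the estimate is taken over legal strings or the legal states cannot be re-entered. Otherwise both may fail.

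\end{document}
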